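# A Square-Root Law for Partitioning Random-Order Data Streams in Block-Diagonal Dual Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed dual methods for $\ell_2$-regularized empirical risk minimization replace the Hessian by a block-diagonal matrix, so their speed depends on which instances are stored together. Lee and Chang asked how to obtain a good balanced partition when the instances arrive in a stream. We answer this up to logarithmic factors, measuring a partition by the smallest condition number that a block-diagonal preconditioner attains.

Normalize the largest instance norm and the regularization parameter to one. Every partition of the data $X$ then has value at most $\kappa_0=1+\|X\|^2$. Let $\kappa^*$ be the value of the best balanced partition. In adversarial order, no streaming rule with loads at most $3/2$ times the average can guarantee $o(\kappa_0)$, even when $\kappa^*=1$. In random order, no such rule can guarantee $o(\sqrt{\kappa^*\kappa_0})$. We give a rule that attains this geometric mean in random order, up to logarithmic factors and with high probability, on every data set with at least $K^2$ instances, where $K$ is the number of machines. The rule may take exponential time.

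## 1. Introduction

When a training set is spread over many machines, communication often dominates the cost of learning. Dual methods reduce this cost by letting each machine use the curvature of its own data. How much they gain depends on the partition, which convergence analyses usually take as given.

We consider the regularized empirical risk minimization (ERM) problem

$$\min_{w\in\mathbb R^n}\ \frac12\|w\|^2+\sum_{i=1}^l\xi_i(X_i^Tw),\tag{1}$$

where $X_i\in\mathbb R^{n\times c_i}$ and the losses $\xi_i$ are convex and finite. With $X=[X_1,\dots,X_l]$ and $H=X^TX$, its dual is

$$\min_\alpha\ f(\alpha):=\frac12\alpha^TH\alpha+\sum_{i=1}^l\xi_i^*(-\alpha_i).\tag{2}$$

The framework of Lee and Chang (2017) solves (2) on $K$ machines. It replaces $H$ by a matrix that couples only instances on the same machine, minimizes the resulting model, and performs a line search. If $H$ itself has this block structure, one round suffices.

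In their Section 8, Lee and Chang point out that a better partition should accelerate the method, but that moving stored data is expensive. They suggest choosing a machine for each instance when it arrives, and leave open how to keep both the imbalance and the coupling between machines small.

We determine how much this suggestion can achieve. Normalize $\max_i\|X_i\|=1$, and let $1/C$ be the quadratic growth constant of the dual. We measure a partition $\pi$ by $\kappa(\pi)$, the smallest condition number of $H+I/C$ under block-diagonal preconditioning. Let $\kappa^*$ be its minimum over exactly balanced partitions, and let $\Lambda=\|X\|^2$. Every partition satisfies $\kappa(\pi)\le1+C\Lambda$. Our results are as follows.

- **Adversarial order.** A rule with loads at most $3l/(2K)$ can be forced to $\kappa(\pi)=\Omega(C\Lambda)$ on data with $\kappa^*=1$.
- **Random order, lower bound.** Suppose such a rule may also move $b\le10^{-6}l$ instances after placing them. It can be forced to
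$$\kappa(\pi)=\Omega\big(C\min\{\sqrt{\kappa^*\Lambda},\ \kappa^*l/b\}\big).$$
- **Random order, upper bound.** For every data set with $l\ge K^2$, one rule obtains, with high probability, nearly equal loads and
$$\kappa(\pi)=\tilde O\big(\kappa^*+C\min\{\sqrt{\kappa^*\Lambda},\ \kappa^*l/b\}\big).$$
Here $\tilde O$ hides logarithmic factors, and $b$ is zero or at least $K$ times such a factor. The rule knows neither $\kappa^*$ nor $\Lambda$, but it solves an offline partitioning problem by exhaustive search.

The lower bounds hold with probability at least $1/2$ against randomized rules of unlimited computing power, on data with $\Lambda\le2l/K$. For $C\ge1$ they match the upper bounds up to logarithmic factors.

Under quadratic growth, the upper bound controls the number of communication rounds. The lower bounds apply to the rounds needed for ridge regression with any fixed block-diagonal matrix, exact line search, and a worst-case starting point.

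Section 2 defines the problem and outlines our rule, and Section 3 gives its details. Section 4 proves the bounds. We review related works in Section 5 and derive round complexities in Section 6. Sections 7 and 8 contain limitations and conclusions.

## 2. Algorithm

Matrix norms are spectral norms, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, logarithms are natural, and $l/0=\infty$. The following assumption is used throughout.

**Assumption 2.1** *The number of machines $K\ge2$ divides $l$, we have $\max_i\|X_i\|=1$, and $C>0$ is given.*

We write

$$m=l/K,\qquad\Lambda=\|X\|^2\in[1,l],\qquad M=H+I/C.$$

A partition is a map $\pi:\{1,\dots,l\}\to\{1,\dots,K\}$. The load of a machine is the number of instances mapped to it. A symmetric matrix $B$ is *block-diagonal for $\pi$* if its $(i,j)$ block vanishes whenever $\pi(i)\ne\pi(j)$. One round of the method of Lee and Chang computes

$$\Delta\alpha=\arg\min_\Delta\ \alpha^TH\Delta+\frac12\Delta^TB\Delta+\sum_i\xi_i^*(-\alpha_i-\Delta_i),\tag{3}$$

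which separates over the machines, and then searches along $\Delta\alpha$.

**Definition 2.2** *Let*
$$\kappa(\pi)=\min\{\kappa:\ M\preceq B\preceq\kappa M\text{ for some }B\text{ block-diagonal for }\pi\}.$$
*Let $\kappa^*$ be the minimum of $\kappa(\pi)$ over partitions whose loads all equal $m$.*

Taking $B=\|M\|I$ shows that $1\le\kappa(\pi)\le1+C\Lambda$. Let $H_\pi$ be the block-diagonal part of $H$. Taking $B=H_\pi+(\|H-H_\pi\|+1/C)I$ gives
$$\kappa(\pi)\le1+2C\|H-H_\pi\|.$$
Hence lower bounds on $\kappa(\pi)$ also bound the off-diagonal blocks from below.

**Definition 2.3** *A streaming rule with budget $b$ knows $l,K,n,C$. It receives the instances one at a time and sends each to a machine before seeing the next. At any time, including after the last arrival, it may move instances, provided that at most $b$ distinct instances are ever moved. The final locations form its partition. The rule may be randomized, and its memory and computation are unrestricted.*

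In *random order*, the data set is arbitrary but fixed, and its instances arrive in a uniformly random permutation.

Our rule distributes a prefix of the stream in round-robin fashion, learns from this prefix how the data should be split, and then places the remaining instances greedily. What it learns is the following object.

**Definition 2.4** *A certificate $(W,Q,R)$ consists of a number $R\ge1$, a matrix $W=\operatorname{diag}(W_1,\dots,W_K)\succeq0$ with $n\times n$ blocks, and a matrix $0\preceq Q\preceq RI$, such that every $v=(a,x)\in\mathbb R^{Kn}\times\mathbb R^n$ satisfies*

$$\|x\|^2\le a^TWa+v^TQv,\qquad a^TWa\le R\|x\|^2+v^TQv.\tag{4}$$

For example, $(0,I,1)$ is a certificate. In our use of (4), $a$ lists the machines' contributions to $X\alpha$, and $x$ is $X\alpha$ itself.

Let $U_k$ embed $\mathbb R^n$ as the $k$-th block of $\mathbb R^{Kn}$, and let $U_0=0$. Define

$$V_{ik}=\begin{bmatrix}U_kX_i\\X_i\end{bmatrix},\qquad\text{so that }\|V_{ik}\|^2\le2.$$

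An *assignment* is a map $\phi$ from a set $J$ of instances to $\{0,1,\dots,K\}$. The value $0$ marks an instance whose local curvature will not be used. The *defect* of $\phi$ is

$$E_Q(\phi)=\Big\|\sum_{i\in J}Q^{1/2}V_{i\phi(i)}V_{i\phi(i)}^TQ^{1/2}\Big\|.$$

It is subadditive over disjoint sets of instances. If $\phi$ is defined on all instances, we put $D_\phi=[U_{\phi(1)}X_1,\dots,U_{\phi(l)}X_l]$ and

$$B=D_\phi^TWD_\phi+\big(E_Q(\phi)+1/C\big)I.\tag{5}$$

Lemma 4.3 will show that this is a good preconditioner when $R$ and the defect are small.

## 3. Streaming Implementation for Dual ERM

Fix an allowed imbalance $\delta\in(0,1/2]$. Set $\gamma=\delta/50$, $d=(K+1)n+K$, and

$$L_0=50\gamma^{-3}(1+\log d)\log^2l,\qquad L=\lceil L_0(1+\log l)/\gamma\rceil.\tag{6}$$

Thus $L=O(\delta^{-4}\log(Kn)\log^3l)$. We require that $b=0$ or $KL\le b\le l$, and we put $s_0=\max\{b,KL\}$.

### 3.1 Planning on a Prefix

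A *plan* at time $s\ge s_0$ consists of a certificate and an assignment $\phi$ of the first $s$ arrivals to $\{1,\dots,K\}$ that uses each value at most $(1+5\gamma)s/K$ times. The round-robin assignment qualifies, because $s/K\ge L\ge1/\gamma$.

Let $0_s$ be the assignment that gives these $s$ instances the value $0$. Define

$$\beta=\frac ls\big(E_Q(\phi)+2RL\big),\qquad\beta_0=\begin{cases}0&\text{if }s=b,\\E_Q(0_s)&\text{otherwise.}\end{cases}$$

The *score* of the plan is $\Psi=R+C(\beta+\beta_0)$. The term $\beta$ predicts the defect of the remaining instances. The term $\beta_0$ pays for leaving the prefix where it is. We write $\Psi_s$ for the minimum score at time $s$, which is attained by compactness.

### 3.2 Stopping Criterion

Let $y_s$ be the squared norm of the matrix formed by the first $s$ arrivals. The round-robin phase ends at the first $s\ge s_0$ with

$$\Psi_s\le500\,Cy_s.\tag{7}$$

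A longer prefix gives a better prediction but leaves more instances misplaced. The test (7) detects when these two costs are comparable.

### 3.3 How to Place the Remaining Instances

Given the plan chosen at time $s$, let $T=Ll/s$ and define the $d\times d$ matrices

$$N_{ik}=T\operatorname{diag}\Big(\frac1\beta Q^{1/2}V_{ik}V_{ik}^TQ^{1/2},\ \frac Kl e_ke_k^T\Big),\qquad k=1,\dots,K,$$

where $e_k$ is the $k$-th unit vector of $\mathbb R^K$. The first block records the defect and the second records the loads.

**Algorithm 1: Streaming partition**

1. Place arrivals in round-robin fashion until (7) holds at some $s\ge s_0$. If this never happens, output the resulting partition and $B=\|M\|I$.
2. Fix a plan of score $\Psi_s$. If $s=b$, move the prefix as prescribed by $\phi$. Otherwise leave the prefix in place and replace $\phi$ by $0_s$, keeping $\beta$ unchanged.
3. Set $Y=0$. For each later arrival $i$:
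   - compute $\rho=e^{\gamma Y}/\operatorname{tr}e^{\gamma Y}$;
   - send $i$ to a machine $k$ that minimizes $\langle\rho,N_{ik}\rangle$;
   - set $\phi(i)=k$ and $Y\leftarrow Y+N_{ik}$.
4. Output the partition and the matrix $B$ in (5).

### 3.4 Cost

For a fixed assignment, minimizing the score is a semidefinite program. Computing $\Psi_s$ may require trying $K^s$ assignments. Step 3 needs one matrix exponential of order $d$ per arrival. Machine $k$ can form its block of (5) from its own data, the matrix $W_k$, and one scalar.

## 4. Analysis

### 4.1 Lower Bounds

We first show that a linear dependence between instances on different machines forces a large condition number.

**Lemma 4.1** *Let $\alpha\ne0$ satisfy $X\alpha=0$. For a set $\mathcal K$ of machines, let $w=\sum_{i:\pi(i)\in\mathcal K}X_i\alpha_i$. Then $\kappa(\pi)\ge4C\|w\|^2/\|\alpha\|^2$.*

**Proof** Obtain $\alpha'$ from $\alpha$ by changing the signs on all machines outside $\mathcal K$. Then $X\alpha'=2w$. If $B$ attains $\kappa(\pi)$, its block structure gives
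$$4\|w\|^2\le\alpha'^TM\alpha'\le\alpha'^TB\alpha'=\alpha^TB\alpha\le\kappa(\pi)\|\alpha\|^2/C.\qquad\blacksquare$$

**Theorem 4.2** *Let $m\ge10^4$, $n\ge3K$, and $b\le10^{-6}l$. For every streaming rule with budget $b$, the following hold.*

*(a) For each $t\in[1,m]$ there is a data set of unit vectors with $\kappa^*\le t$ and $\Lambda\le2m$ such that, in random order and with probability at least $1/2$, either some load exceeds $3m/2$ or*
$$\kappa(\pi)\ge10^{-6}\,C\min\{\sqrt{tm},\ tl/b\}.$$

*(b) There are a data set of unit vectors with $\kappa^*=1$ and $\Lambda\le m$, and a fixed order, such that with probability at least $1/2$, either some load exceeds $3m/2$ or $\kappa(\pi)\ge Cm/200$.*

**Proof** *The data.* We will choose integers $r$ and $q$ with

$$1\le r<m/16,\qquad1\le q\le m/8,\qquad q\equiv m\ (\mathrm{mod}\ 2),\qquad r\ge36b/K.\tag{8}$$

Put $h=(m-q)/2\ge7m/16$ and $\theta=2/\sqrt{t+3}$.

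The data consist of $\lfloor K/2\rfloor$ groups in mutually orthogonal five-dimensional subspaces. In a group with orthonormal basis $v_0,\dots,v_4$, take $h$ copies of each vector
$$u_j=\sqrt{1-\theta^2}\,v_0+\theta v_j,\qquad j=1,\dots,4.$$
Choose one of the three perfect matchings of $\{1,2,3,4\}$ uniformly, independently for each group. For each matched pair $j<j'$, add $q$ copies of the *link* $(v_j-v_{j'})/\sqrt2$. If $K$ is odd, also add $m$ copies of one further orthogonal unit vector. Each group has $2m$ instances, so $\Lambda\le2m$.

*The offline partition.* Give each matched pair, together with its links, its own machine. The extra copies for odd $K$ fill the last machine. All loads equal $m$, and a link lies in the span of its pair.

Let $w_1,w_2$ be linear combinations of the $u_j$ in the two pairs of a group, with coefficient sums $a_1,a_2$. Then
$$w_1^Tw_2=(1-\theta^2)a_1a_2,\qquad\|w_k\|^2\ge(1-\theta^2/2)a_k^2.$$
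With $c=(1-\theta^2)/(1-\theta^2/2)$, it follows that $(1-c)H_\pi\preceq H\preceq(1+c)H_\pi$. Since
$$\frac{1+c}{1-c}=\frac4{\theta^2}-3=t,$$
the matrix $B=(1+c)H_\pi+I/C$ proves $\kappa^*\le t$. For $t=1$ we have $H=H_\pi$, and hence $\Lambda\le m$.

*A good partition reveals the matchings.* Call a run *successful* if all loads are at most $3m/2$ and $\kappa(\pi)<C\min\{r,tq\}/5$. The *home* of $u_j$ is a machine that finally holds the most copies of it. A successful run has three properties.

First, fewer than $r$ copies of each $u_j$ are away from its home. Suppose otherwise. Then the machines can be split into two sets that each hold at least $r$ copies. If the home holds at least $r$, use it as one set. If not, add machines to one set until its count lies in $[r,2r)$, and use $h\ge3r$. Put coefficient $1/r$ on $r$ copies in one set and $-1/r$ on $r$ copies in the other. Lemma 4.1 gives $\kappa(\pi)\ge2Cr$, a contradiction.

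Second, matched vectors $u_j,u_{j'}$ have the same home. Otherwise, put coefficient $1/r$ on $r$ copies of $u_j$ at its home, $-1/r$ on $r$ copies of $u_{j'}$ at its home, and $-\sqrt2\theta/q$ on each of their links. Then $X\alpha=0$ and
$$\|\alpha\|^2=\frac2r+\frac{2\theta^2}q\le\frac{10}{\min\{r,tq\}}.$$
Wherever the links are stored, the contribution of the home of $u_j$ is a convex combination of $u_j$ and $u_{j'}$. Its squared norm is at least $1/2$. Lemma 4.1 gives $\kappa(\pi)\ge C\min\{r,tq\}/5$, again a contradiction.

Third, the two pairs of a group have different homes, because $4(h-r)>3m/2$.

Thus, in a successful run, two of the vectors $u_1,\dots,u_4$ share a home exactly when they are matched.

*The rule must guess.* Fix a group with the smallest expected number of moved instances. This expectation is at most $3b/K\le r/12$. So more than $r$ of its instances are moved with probability at most $1/12$.

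Call a copy of $u_j$ *early* if it arrives before every link of this group. The *early home* of $u_j$ is the machine to which the most early copies were first sent, with ties broken by index. We generate the order by permuting slots for the copies and links, independently of the matchings. Before the first link of the group, the stream does not depend on that group's matching. Hence the early homes are independent of the matching, and they identify it with probability at most $1/3$.

Suppose that the run is successful, at most $r$ instances of the group are moved, and every $u_j$ has at least $4r$ early copies. Then fewer than $2r$ copies of $u_j$ were first sent anywhere other than its home. All early homes therefore equal the homes, and they identify the matching. Consequently,

$$\Pr[\text{success}]\le\frac13+\frac1{12}+\Pr[\text{some }u_j\text{ has fewer than }4r\text{ early copies}].\tag{9}$$

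*Part (a).* Consider the relative order of the $h$ copies of $u_j$ and the $2q$ links. A link occurs in the first $4r$ positions with probability at most $8rq/(h+2q)\le16rq/m$. The last term of (9) is thus at most $64rq/m$. Choose
$$r=\big\lceil\max\{10^{-4}\sqrt{tm},\ 36b/K\}\big\rceil\le m/5000,$$
and let $q$ be the largest integer at most $m/(768r)$ with the parity of $m$. Then $q\ge m/(1200r)$, the conditions (8) hold, and (9) is at most $1/2$. Since also $r\le\max\{\sqrt{tm},72b/K\}$,
$$\min\{r,tq\}\ge10^{-5}\min\{\sqrt{tm},\ tl/b\}.$$
Some fixed choice of the matchings has success probability at most $1/2$, which proves (a).

*Part (b).* Take $t=1$ and $r=\lfloor m/20\rfloor$, and choose $q\in\{r,r+1\}$ with the parity of $m$. Then (8) holds. Present all links last, so that the last term of (9) vanishes. We have $C\min\{r,q\}/5\ge Cm/200$, and we fix the matchings as before. $\blacksquare$

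### 4.2 Certificates

The next two lemmas show that certificates describe $\kappa(\pi)$ up to a constant factor.

**Lemma 4.3** *Let $(W,Q,R)$ be a certificate, and let $\phi(i)\in\{0,\pi(i)\}$ for all $i$. Then the matrix (5) is block-diagonal for $\pi$, and*
$$M\preceq B\preceq\big(R+2CE_Q(\phi)\big)M.$$

**Proof** The block structure follows from that of $W$. Write $D=D_\phi$ and $E=E_Q(\phi)$. For $v=(D\alpha,X\alpha)$ we have $v^TQv\le E\|\alpha\|^2$. Therefore (4) gives $H\preceq D^TWD+EI$ and $D^TWD\preceq RH+EI$. Hence
$$M\preceq B\preceq RH+(2E+1/C)I\preceq(R+2CE)M.\qquad\blacksquare$$

**Lemma 4.4** *Let $\pi^*$ attain $\kappa^*$. There is a certificate with*
$$R=60\kappa^*,\qquad E_Q(\pi^*)\le72\kappa^*/C,\qquad E_Q(0_l)\le34\Lambda+64\kappa^*/C.$$

**Proof** We use a form of the factorization lemma of Douglas (1966). If $P^TP\preceq a(F^TF+\varepsilon I)$ with $\varepsilon>0$, then some matrix $\Pi$ satisfies

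$$\|\Pi\|^2\le a,\qquad\|P-\Pi F\|^2\le a\varepsilon,\qquad\|\Pi F\|\le\|P\|.\tag{10}$$

To see this, let $G=(F^TF+\varepsilon I)^{-1}$ and $\Pi=PGF^T$. Then $E:=P-\Pi F=\varepsilon PG$, and $\Pi\Pi^T+EE^T/\varepsilon=PGP^T\preceq aI$. The last bound follows from $\|GF^TF\|\le1$.

Write $\kappa=\kappa^*$ and $D=D_{\pi^*}$, and order the instances by machine. Let $B'$ attain $\kappa(\pi^*)$, and set
$$B=2\big(B'^{-1}+I/\|M\|\big)^{-1}.$$
This matrix is block-diagonal. Both terms inside the parentheses are at most $M^{-1}$, so $B\succeq M$. Also $B\preceq2B'\preceq2\kappa M$ and $\|B\|\le2(\Lambda+1/C)$.

Let $X_{(k)}$ collect the data of machine $k$. The $k$-th block of $B$ satisfies $B_k\preceq2\kappa(X_{(k)}^TX_{(k)}+I/C)$. Applying (10) to each $B_k^{1/2}$ gives $S=\operatorname{diag}(S_1,\dots,S_K)$ with
$$\|S\|^2\le2\kappa,\qquad\|B^{1/2}-SD\|^2\le2\kappa/C.$$
For $P=SD$, this implies
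$$P^TP\preceq2B+\frac{4\kappa}CI\preceq4\kappa\Big(H+\frac2CI\Big),\qquad H\preceq B\preceq2\Big(P^TP+\frac{2\kappa}CI\Big),$$
and $\|P\|^2\le4\Lambda+8\kappa/C$. Two more applications of (10) give $\Pi$ and $\Pi'$ with
$$\|\Pi\|^2\le4\kappa,\qquad\|P-\Pi X\|^2\le8\kappa/C,\qquad\|\Pi X\|\le\|P\|,$$
$$\|\Pi'\|^2\le2,\qquad\|X-\Pi'P\|^2\le4\kappa/C.$$

Set $W=4S^TS$, and define $Q$ by
$$v^TQv=2\|x-\Pi'Sa\|^2+8\|Sa-\Pi x\|^2,\qquad v=(a,x).$$
The inequality $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ gives
$$\|x\|^2\le4\|Sa\|^2+v^TQv,\qquad4\|Sa\|^2\le32\kappa\|x\|^2+v^TQv.$$
Moreover, $\|Q\|\le2(1+4\kappa)+8(2\kappa+4\kappa)\le60\kappa$. So $(W,Q,60\kappa)$ is a certificate.

Substituting $v=(D\alpha,X\alpha)$ gives $E_Q(\pi^*)\le72\kappa/C$. Substituting $v=(0,X\alpha)$ gives $E_Q(0_l)\le2\Lambda+8\|P\|^2\le34\Lambda+64\kappa/C$. $\blacksquare$

### 4.3 Uniform Sampling

The certificate depends on the prefix and may have many more parameters than the prefix has instances. We therefore need a sampling bound that holds simultaneously for all certificates, with only logarithmic dependence on the dimension.

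For symmetric $Y$, $0\preceq A\preceq I$, and $|\eta|\le1$, we have

$$\operatorname{tr}e^{Y+\eta A}\le\operatorname{tr}e^Y+(\eta+\eta^2)\langle e^Y,A\rangle.\tag{11}$$

This follows from the Golden–Thompson inequality $\operatorname{tr}e^{Y+\eta A}\le\operatorname{tr}(e^Ye^{\eta A})$ and from $e^{\eta A}\preceq I+(e^\eta-1)A$.

**Lemma 4.5** *Fix $d\times d$ matrices $0\preceq A_{ik}\preceq I$ for $i\le l$ and $k\le K$. For $Z\succeq0$ with $\operatorname{tr}Z\le1$, let $\psi_Z(i)=\min_k\langle Z,A_{ik}\rangle$. Write $\bar\psi_Z(S)$ for its average over a set $S$, and $\bar\psi_Z$ for its average over all instances.*

*If $S$ is a uniformly random subset of a given positive size, then with probability at least $1-4l^{-8}$, every such $Z$ satisfies*
$$\bar\psi_Z(S)\le(1+4\gamma)\bar\psi_Z+\frac{L_0}{|S|},\qquad\bar\psi_Z\le(1+4\gamma)\bar\psi_Z(S)+\frac{L_0}{|S|}.$$

**Proof** We first approximate the level sets of $\psi_Z$ by sets with short descriptions. Fix $Z$ and $\theta\in(0,1]$, let $\eta=\gamma/2$, and start from $G=I/d$. Repeat the following updates while either applies to some pair $(i,k)$.

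- If $\langle Z,A_{ik}\rangle\ge(1+\gamma)\theta$ and $\langle G,A_{ik}\rangle<\theta$, add $\eta A_{ik}$ to $\log G$.
- If $\langle Z,A_{ik}\rangle\le(1-\gamma)\theta$ and $\langle G,A_{ik}\rangle\ge\theta$, subtract $\eta A_{ik}$ from $\log G$.

The potential $\operatorname{tr}G-\langle Z,\log G\rangle$ is initially at most $1+\log d$. It is nonnegative, as one sees in an eigenbasis of $G$ from $z\log x\le x$ for $z\in[0,1]$ and $x>0$. By (11), either update changes it by at most $(\eta^2-\eta\gamma)\theta=-\gamma^2\theta/4$. The process therefore stops after at most $J/\theta$ updates, where $J=4(1+\log d)/\gamma^2$.

At termination, the set $F=\{i:\min_k\langle G,A_{ik}\rangle\ge\theta\}$ satisfies

$$\{\psi_Z\ge(1+\gamma)\theta\}\subseteq F\subseteq\{\psi_Z\ge(1-\gamma)\theta\}.\tag{12}$$

There are at most $(2Kl)^j$ sequences of $j$ updates, and each yields at most $l+1$ sets as $\theta$ varies. Hence at most $l^{3j+2}$ sets arise after $j$ updates.

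For a fixed $F$, let $\mu=|F|/l$ and $\mu_S=|F\cap S|/|S|$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus
$$\mathbb E\,e^{\pm\gamma|S|\mu_S}\le e^{(\pm\gamma+\gamma^2)|S|\mu}.$$
By Markov's inequality, except with probability $2e^{-x}$,
$$|\mu_S-\mu|\le\gamma\mu+\frac x{\gamma|S|}.$$
Take $x=(4j+10)\log l$ for the sets that arise after $j$ updates. The total failure probability is at most $2l^{-8}\sum_{j\ge0}l^{-j}\le4l^{-8}$. Outside this event, the set in (12) satisfies
$$|\mu_S-\mu|\le\gamma\mu+\frac a{\theta|S|},\qquad a=\frac{5J\log l}\gamma.$$

Let $P(u)$ and $P_S(u)$ be the fractions of all instances and of $S$, respectively, on which $\psi_Z\ge u$. By (12),
$$P_S((1+\gamma)\theta)\le(1+\gamma)P((1-\gamma)\theta)+\frac a{\theta|S|},$$
$$(1-\gamma)P((1+\gamma)\theta)\le P_S((1-\gamma)\theta)+\frac a{\theta|S|}.$$
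Integrate over $\theta\in[1/l,1]$, and bound the left sides by $1$ on $[0,1/l]$. With $a'=(1+a\log l)/|S|$, this gives
$$\frac{\bar\psi_Z(S)}{1+\gamma}\le\frac{1+\gamma}{1-\gamma}\bar\psi_Z+a',\qquad\frac{1-\gamma}{1+\gamma}\bar\psi_Z\le\frac{\bar\psi_Z(S)}{1-\gamma}+a'.$$
The claim follows from $\gamma\le1/100$ and $2(1+a\log l)\le L_0$. $\blacksquare$

We also use the case in which the matrices do not depend on $k$. Let $0\preceq A_i\preceq aI$ have order at most $d$, and let $p=|S|/l$. Choosing $Z$ to project onto a top eigenvector gives, with the same probability,

$$\Big\|\sum_{i\in S}A_i\Big\|\le(1+4\gamma)p\Big\|\sum_{i=1}^lA_i\Big\|+aL_0,\qquad p\Big\|\sum_{i=1}^lA_i\Big\|\le2\Big\|\sum_{i\in S}A_i\Big\|+aL_0.\tag{13}$$

### 4.4 Upper Bound

We next show that the greedy phase realizes the score of its plan.

**Lemma 4.6** *In random order, the following holds with probability at least $1-9l^{-7}$. If Algorithm 1 adopts a plan of score $\Psi$, then all final loads are at most $(1+\delta)m$, and its output satisfies $M\preceq B\preceq6\Psi M$.*

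**Proof** Apply Lemma 4.5 to every prefix and every suffix of the order, with
$$A_{ik}=\operatorname{diag}(V_{ik}V_{ik}^T/2,\ e_ke_k^T).$$
These matrices depend on neither the order nor the plan. All the resulting inequalities hold except with probability $8l^{-7}$.

Suppose the plan is adopted at time $s$. Then $N_{ik}=\Gamma A_{ik}\Gamma$, where
$$\Gamma=\operatorname{diag}\Big(\sqrt{2T/\beta}\,Q^{1/2},\ \sqrt{TK/l}\,I\Big).$$
We have $\|\Gamma\|\le1$ because $\beta\ge2RT$ and $s\ge KL$. Thus $0\preceq N_{ik}\preceq I$. For any $\rho\succeq0$ of trace one, $Z=\Gamma\rho\Gamma$ has trace at most one and
$$\min_k\langle\rho,N_{ik}\rangle=\psi_Z(i).$$

The plan's assignment satisfies $\sum_{i\in\text{prefix}}N_{i\phi(i)}\preceq(1+5\gamma)(Ts/l)I$. Hence the average of $\psi_Z$ on the prefix is at most $(1+5\gamma)T/l$. Since $L_0/s\le\gamma T/l$, Lemma 4.5 gives $\bar\psi_Z\le e^{10\gamma}T/l$. On the suffix $S$ of size $j$, it then gives

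$$\bar\psi_Z(S)\le e^{14\gamma}T/l+L_0/j.\tag{14}$$

For each arrival after time $s$, let $g\in[0,1]$ be the minimum attained in Step 3, and let $\bar g$ be its conditional expectation given the past. The next arrival is uniform on the remaining instances, and $Z$ is determined by the past. Summing (14), and using $L_0(1+\log l)\le\gamma L\le\gamma T$, we get
$$\sum\bar g\le e^{14\gamma}T(1-s/l)+\gamma T.$$

Given the past, $\mathbb E\,e^{\gamma g}\le e^{\gamma(1+\gamma)\bar g}$. Thus $\exp(\gamma\sum g-\gamma(1+\gamma)\sum\bar g)$, held at $1$ until the stopping time $s$, is a supermartingale. Except with probability $l^{-8}$,
$$\sum g\le(1+\gamma)\sum\bar g+8\gamma^{-1}\log l.$$

By (11), each arrival increases $\log\operatorname{tr}e^{\gamma Y}$ by at most $\gamma(1+\gamma)g$. The final $Y$ therefore satisfies $\|Y\|\le\gamma^{-1}\log d+(1+\gamma)\sum g$. Both $\gamma^{-1}\log d$ and $8\gamma^{-1}\log l$ are at most $\gamma T$, so

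$$\|Y\|/T\le e^{16\gamma}(1-s/l)+4\gamma\le1-s/l+23\gamma.\tag{15}$$

By the second block of $Y$, each machine receives at most $(1-s/l+23\gamma)m$ instances after time $s$. It holds at most $(1+5\gamma)s/K$ instances of the prefix. Its load is thus at most $(1+28\gamma)m\le(1+\delta)m$.

By the first block of $Y$, the instances after time $s$ have defect at most $2\beta$. The prefix has defect $\beta_0$ if it stays in place, and at most $\beta$ if it is moved. Lemma 4.3 gives the factor $R+2C(\beta_0+3\beta)\le6\Psi$. $\blacksquare$

**Theorem 4.7** *Let $l\ge K^2$ and $\delta\in(0,1/2]$, and let $b=0$ or $KL\le b\le l$. For every data set in random order, with probability at least $1-l^{-4}$, Algorithm 1 outputs a partition with loads at most $(1+\delta)m$ and a block-diagonal $B$ with*
$$M\preceq B\preceq3000\,(\kappa^*+3CL\nu)\,M,\qquad\nu=\min\{\sqrt{\kappa^*\Lambda},\ \kappa^*l/b\}.$$

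**Proof** Take $\pi^*$ and the certificate of Lemma 4.4. Apply (13) to every prefix and to each of the four families
$$X_iX_i^T,\qquad e_{\pi^*(i)}e_{\pi^*(i)}^T,\qquad Q^{1/2}V_{i\pi^*(i)}V_{i\pi^*(i)}^TQ^{1/2},\qquad Q^{1/2}V_{i0}V_{i0}^TQ^{1/2}.$$
Their norms are at most $1$, $1$, $2R$, and $R$. Together with Lemma 4.6, the failure probability is at most $25l^{-7}\le l^{-4}$. We work outside this event.

Let $s_0\le s\le l$ and $p=s/l$. The first family gives
$$y_s\le2p\Lambda+L_0,\qquad p\Lambda\le2y_s+L_0.$$
By the second family, $\pi^*$ uses each machine at most $(1+4\gamma)s/K+L_0\le(1+5\gamma)s/K$ times on the prefix. It therefore defines a plan. The last two families bound the terms of its score:
$$\beta\le144\kappa^*/C+240\kappa^*L/p,$$
$$\beta_0\le2p(34\Lambda+64\kappa^*/C)+60\kappa^*L_0\le136y_s+128\kappa^*/C+2\kappa^*L.$$
With $z_s=\kappa^*/C+\kappa^*L/p$, we obtain

$$\Psi_s\le136Cy_s+332Cz_s,\qquad\text{and}\quad\Psi_s\le332Cz_s\ \text{ if }s=b.\tag{16}$$

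In particular, if the test (7) fails at time $s$, then $y_s\le z_s$. Furthermore,

$$\min\{y_s,z_s\}\le\kappa^*/C+L+\min\{2p\Lambda,\ \kappa^*L/p\}\le\kappa^*/C+2L\nu.\tag{17}$$

Here we used $\nu\ge1$, and that the inner minimum is at most both $\sqrt{2L\kappa^*\Lambda}$ and $L\kappa^*l/b$. We also note that $K\Lambda/l\le\sqrt\Lambda$, since $K^2\le l$ and $\Lambda\le l$.

Put $A=\kappa^*/C+3L\nu$. If the test first succeeds at time $s$, there are three cases.

- If $s>s_0$, the test failed at $s-1$. Then (17) gives $y_s\le y_{s-1}+1\le A$.
- If $s=s_0=b$, then (7) and (16) give $\Psi_s\le500C\min\{y_s,z_s\}$.
- If $s=s_0$ and $b=0$, then $y_s\le2KL\Lambda/l+L\le3L\sqrt\Lambda\le A$.

In each case $\Psi_s\le500CA$, and Lemma 4.6 proves the claim.

If the test never succeeds, all loads equal $m$ and $M\preceq B\preceq(1+C\Lambda)M$. When $l\ge s_0$, the test failed at $l$, so $\Lambda=y_l\le A$. When $l<s_0$, we have $b=0$ and $\Lambda\le KL\Lambda/l\le L\sqrt\Lambda\le A$. The claim holds in both cases. $\blacksquare$

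**Corollary 4.8** *Let $C\ge1$, $m\ge\max\{K,10^4\}$, $n\ge3K$, and $1\le t\le m$. Let $b=0$ or $KL\le b\le10^{-6}l$. Consider data sets with $\kappa^*\le t$ and $\Lambda\le2m$, in random order. The best bound on $\kappa(\pi)$ that a streaming rule can guarantee with probability $2/3$, together with loads at most $(1+\delta)m$, is*
$$C\min\{\sqrt{tm},\ tl/b\}$$
*up to a factor $O(L)$.*

**Proof** Combine Theorems 4.2(a) and 4.7. The additive term $\kappa^*$ is absorbed because $t\le\min\{\sqrt{tm},tl/b\}$. $\blacksquare$

## 5. Related Works

Our problem connects block preconditioning with online allocation.

On the optimization side, the closest work is Lee and Chang (2017), whose framework includes the block-diagonal models of Yang (2013) and Ma et al. (2017). These works analyze a given partition. Scherrer et al. (2012) cluster coordinates offline to accelerate parallel coordinate descent. Mendler-Dünner and Lucchi (2020) obtain gains by drawing a new partition at every iteration, which in our setting would move the data repeatedly. For a fixed partition, the diagonal blocks of a positive definite matrix are known to be within a factor $K$ of the best block-diagonal preconditioner (Demmel, 2023). Optimizing over $B$ in Definition 2.2 lets us avoid this factor.

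On the streaming side, Stanton (2014) proves strong inapproximability results for balanced graph cuts in both adversarial and random order, and positive results for planted random graphs. The idea of hiding connections until their endpoints have been placed appears there. Henzinger et al. (2021) study the migration cost of learning a perfect graph partition. Dick et al. (2017) cluster a sample under balance constraints and extend the result to a dispatch rule for distributed learning, with guarantees for clustering objectives.

These objectives do not determine $\kappa(\pi)$, which depends on the worst direction in the data. We know of no earlier bound that compares the condition number of a streaming partition with the offline optimum. Theorem 4.7 makes this comparison without assuming a graph structure, a planted model, or a perfect partition.

Several of our tools are established. Learning from a prefix of a random order goes back at least to Devanur and Hayes (2009). Multiplicative weights were used for random-order allocation by Agrawal and Devanur (2015) and Gupta and Molinaro (2016). Step 3 uses the matrix exponential potential of Tsuda et al. (2005) and Wigderson and Xiao (2008). Lemma 4.5 combines the matrix Winnow update (Warmuth, 2007) with the conversion of mistake bounds into covers (Zhang, 2002). Its form resembles the optimistic rates of Srebro et al. (2010).

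The additional step here is the reduction of a condition number to an allocation problem. The costs of that problem are themselves fitted to the prefix, and Lemmas 4.4–4.6 show that they remain valid on the rest of the stream.

## 6. Applications

We now translate the bounds into communication rounds. Both arguments are standard.

### 6.1 Classification, Regression, and Structured Prediction

Let $f^*$ be the optimal value of (2), and suppose that

$$f(\alpha)-f^*\ge\frac1{2C}\operatorname{dist}(\alpha,\arg\min f)^2\qquad\text{for all }\alpha.\tag{18}$$

This holds if the losses have $C$-Lipschitz gradients. It also holds with $C=1/\mu$ under the inequality $f-f^*\le\operatorname{dist}(0,\partial f)^2/(2\mu)$ (Bolte et al., 2017, Theorem 5). Lee and Chang use the latter inequality for hinge-type losses. In either case, $C$ must be supplied to Algorithm 1.

**Proposition 6.1** *If (18) holds and $M\preceq B\preceq\kappa M$, then each round of (3), with unit step or exact line search, multiplies $f-f^*$ by at most $1-1/(8\kappa)$.*

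**Proof** Let $\varepsilon=f(\alpha)-f^*$, and let $\alpha+e$ be the nearest minimizer. Optimality gives $e^THe\le2\varepsilon$, and (18) gives $\|e\|^2/C\le2\varepsilon$. Up to a constant, the objective of (3) is
$$f(\alpha+\Delta)+\tfrac12\Delta^T(B-H)\Delta,$$
which is at least $f(\alpha+\Delta)$. At $\Delta=ue$ with $u\in[0,1]$, it is at most $f(\alpha)-u\varepsilon+2u^2\kappa\varepsilon$. Take $u=1/(4\kappa)$. $\blacksquare$

Under (18) and the hypotheses of Theorem 4.7, the output of Algorithm 1 therefore reduces the dual error by a factor $\epsilon$ in $O((\kappa^*+CL\nu)\log(1/\epsilon))$ rounds.

One may also discard the output matrix $B$ and use $K(H_\pi+I/C)$, which belongs to the family proposed by Lee and Chang. This loses at most a factor $K$, since $M\preceq K(H_\pi+I/C)\preceq KB$.

### 6.2 Ridge Regression

For $\xi_i(z)=\frac C2(z-y_i)^2$ with labels $y_i$, the dual is $f(\alpha)=\frac12\alpha^TM\alpha-y^T\alpha$.

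**Proposition 6.2** *Fix any labels and any $B$ that is block-diagonal for $\pi$ with $B+I/C\succ0$. From some starting point, (3) with exact line search needs at least $\frac14(\kappa(\pi)-1)\log(1/\epsilon)$ rounds to reduce $f-f^*$ by a factor $\epsilon\in(0,1)$.*

**Proof** After a change of variables, the iteration is steepest descent with Hessian $(B+I/C)^{-1/2}M(B+I/C)^{-1/2}$. Its extreme eigenvalues $\lambda_1\le\lambda_2$ have ratio $k\ge\kappa(\pi)$, and we may assume $k>1$.

Start where the gradient is the sum of two corresponding unit eigenvectors. Every exact step has length $2/(\lambda_1+\lambda_2)$ and multiplies the two components by $\pm(k-1)/(k+1)$. Each round thus multiplies the error by $((k-1)/(k+1))^2\ge e^{-4/(k-1)}$. $\blacksquare$

Table 1 summarizes the case in which a perfect partition exists. Here $\kappa^*=1$, and therefore $\Lambda\le m$.

| How the partition is chosen | Worst-case number of rounds |
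|---|---|
| Offline | $1$ |
| Adversarial order, $b\le10^{-6}l$ | $\Theta(m\log(1/\epsilon))$ |
| Random order, $b=0$ | $\tilde\Theta(\sqrt m\log(1/\epsilon))$ |
| Random order, $KL\le b\le10^{-6}l$ | $\tilde\Theta(\min\{\sqrt m,\ l/b\}\log(1/\epsilon))$ |

*Table 1: Ridge regression with $C=1$, $\kappa^*=1$, and $\epsilon\le1/2$, using the best fixed $B$, exact line search, and a worst-case start. Loads are at most $3m/2$ and the success probability is $2/3$. We assume $n\ge3K$ and $m\ge\max\{K,10^4\}$.*

## 7. Discussion

Our bounds describe the cost of not knowing future instances, and they leave the computational question open. The proof of Lemma 4.6 does not use the optimality of the plan, so a heuristic partitioner can be run on the prefix and its score still bounds the final condition number. We do not know whether a polynomial-time rule can match Theorem 4.7. We have not optimized the constants or the factor $L$, and we make no empirical claim.

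The round lower bound concerns a fixed block-diagonal matrix with line search. The hard data sets have few distinct vectors, so methods that exchange other information can solve them quickly. The construction also has $\Lambda\le2l/K$ and uses the load limit $3l/(2K)$. We have not determined the trade-off when a much larger imbalance is allowed.

## 8. Conclusions

We have determined, up to logarithmic factors, the worst-case condition number that a nearly balanced streaming partition can offer to block-diagonal dual methods. In adversarial order, a rule gains at most a constant factor over the bound that holds for every partition. In random order, with normalized data, $C=1$, and $l\ge K^2$, the best guarantee without moving data is the geometric mean of that bound and the offline optimum. Moving a constant fraction of the instances, provided it amounts to at least $KL$ of them, brings the partition within logarithmic factors of the optimum.
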